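# Holomorphic Neural Networks Can Converge to the Wrong Solution: The Boundary Loss in Linear Elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed holomorphic neural networks (PIHNNs) satisfy the equations of plane elasticity exactly and are trained on the mean squared residual of the boundary conditions. We determine what a vanishing loss implies on every simply-connected polygon. If clamped and loaded sides always meet at angles below $\pi$, the interior error is controlled by the loss. Each junction of angle at least $\pi$ creates instead two spurious fields that the loss cannot detect. Our main result is that minimizing the loss can select these fields. For every junction angle above $\pi$, there are polygons on which the loss tends to zero while the networks converge to a wrong field, with infinite energy and with zero leading stress intensity factor at every free notch. This holds for shallow networks with unrestricted weights, for networks of any fixed depth and growing numerical range, and for the infinite-width gradient flow. The exact solution can also be approximated with vanishing loss, but only more slowly. Finally, measuring the displacement residual in $L^4$ restores convergence on every polygon, and no smaller exponent does.

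**Keywords:** Holomorphic neural networks · Linear elasticity · Mixed boundary conditions · Corner singularities · Spurious solutions

## 1 Introduction

Structural components often fail at notches and at the edges of their supports, where linear elasticity predicts singular stresses [1]. A numerical method need not reproduce these stresses pointwise. It must, however, converge away from the singular points, since the stress intensity factors used in design are extracted from the surrounding field [2].

Physics-informed neural networks (PINNs) [3] approach such problems by minimizing residuals. Calafà, Hovad, Engsig-Karup and Andriollo [4] removed the interior residual by representing the Kolosov-Muskhelishvili potentials [5] with holomorphic networks, so that only a mean squared error on the boundary remains. Their method has since been extended to other architectures and to three dimensions [6, 7], and enriched with singular functions [8, 9]. In [4], convergence in the interior is inferred from a universal approximation theorem, and the effect of singularities on a method that learns only from the boundary is left open. Universal approximation shows that good networks exist. It does not show that the loss prefers them.

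For pure Dirichlet problems, an $L^2$ boundary residual is known to control the error in a weak norm [10]. Mixed problems are more delicate. Their $L^2$ theory was developed by Brown [11] and by Brown and Mitrea [12] when the two parts of the boundary meet at an angle below $\pi$. Classical estimates for least-squares boundary methods rely on inverse inequalities, whose constants grow with the trial space [13]. To our knowledge, the limit of the minimizers has not been identified when the angle condition fails.

On a different track, re-entrant corners are known to produce wrong limits for nodal elements in electromagnetism [14] and for split formulations of the hinged plate [15]. In those examples the trial functions cannot approach the exact solution, or the reformulated problem has a different one. Neither happens here: the exact solution is a limit of networks whose loss tends to zero.

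In this work we first describe all such limits (Theorem 1). They differ from the exact solution by classical dual singular solutions, two for each junction of angle at least $\pi$. We then prove that minimization can select a wrong one (Theorem 2 and Corollary 1). The mechanism is a competition between corners. A smooth network pays a large traction residual for the singularity at a free notch. It pays less if it introduces a spurious singularity at a junction, with the amplitude that cancels the notch singularity. This already happens with right-angled corners and the material used in [4]. Lastly, we give a modification of the loss that is consistent on every polygon (Theorem 3).

Section 2 recalls the equations and their corner singularities. Section 3 contains the three theorems, and Section 4 applies them to specific geometries. Appendix A compares deep networks with polynomials.

## 2 Governing equations: complex representation and corner singularities

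Let $\Omega\subset\mathbb C\simeq\mathbb R^2$ be a polygon bounded by a Jordan curve, where vertices of angle $\pi$ are allowed. Its sides are divided into a clamped part $\Gamma_d$ and a loaded part $\Gamma_n$, both non-empty. A vertex is *clamped* or *loaded* if both its sides are, and is a *junction* otherwise. We denote by $J$ the number of junctions with interior angle at least $\pi$.

Let $\sigma(v)=2\mu\varepsilon(v)+\tilde\lambda\operatorname{Tr}(\varepsilon(v))\mathbf I$, with $\mu>0$ and $\tilde\lambda+\mu>0$. Write $\mathcal Av=-\nabla\cdot\sigma(v)$ and $\mathcal Tv=\sigma(v)\mathbf n$. The exact solution is the unique $u\in H^1(\Omega)$ with

$$\mathcal Au=0\ \text{ in }\Omega,\qquad u=u_0\ \text{ on }\Gamma_d,\qquad \mathcal Tu=t_0\ \text{ on }\Gamma_n, \tag{1}$$

where $u_0$ is the trace of a smooth field and $t_0$ is smooth on each closed side.

The solutions of $\mathcal Av=0$ are the fields [5]

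$$2\mu v=\gamma\varphi-z\overline{\varphi'}-\overline\psi,\qquad \gamma=\frac{\tilde\lambda+3\mu}{\tilde\lambda+\mu}>1, \tag{2}$$

with $\varphi,\psi$ holomorphic. Here $\varphi'$ is a linear combination of the divergence and the curl of $v$. An arc is traction-free exactly when $\varphi+z\overline{\varphi'}+\overline\psi$ is constant on it.

We call $v$ a *network field* if $\varphi,\psi$ are complex multi-layer perceptrons with activation $e^z$, and a *polynomial field* if they are polynomials. Since $(e^{hz}-1)/h\to z$, every polynomial is a locally uniform limit of networks of any prescribed depth. With one hidden layer, $N$ neurons suffice for degree $N$. The loss is

$$\mathcal L(v)=\alpha_d\|v-u_0\|_{L^2(\Gamma_d)}^2+\alpha_n\|\mathcal Tv-t_0\|_{L^2(\Gamma_n)}^2 \tag{3}$$

for fixed $\alpha_d,\alpha_n>0$. In [4], both constants equal the inverse of the perimeter.

### 2.1 Power solutions

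Use polar coordinates $(r,\theta)$ at a vertex of angle $\omega$. A *power solution* is a field $r^s\sum_k(\log r)^kU_k(\theta)$ that solves the homogeneous problem in the infinite wedge. For $0<|\operatorname{Re}s|<1$, the possible *exponents* $s$ are the roots of

$$\begin{aligned}
&\sin^2 s\omega=s^2\sin^2\omega &&\text{(loaded vertex)},\\
&\gamma^2\sin^2 s\omega=s^2\sin^2\omega &&\text{(clamped vertex)},\\
&\Delta(s):=2\gamma\cos 2\omega s+\gamma^2+1-4s^2\sin^2\omega=0 &&\text{(junction)}.
\end{aligned}\tag{4}$$

The number of independent power solutions equals the multiplicity of the root [1, 16, 17]. We count exponents with multiplicity and work with real combinations of power solutions.

For such a combination $Z$, let $\tilde Z$ be a cut-off version. It equals $Z$ near the vertex, is smooth elsewhere, is supported in a small neighbourhood of the vertex, and satisfies the homogeneous boundary conditions. To obtain it, multiply by a cut-off function and correct the normal derivative on the loaded sides. Cut-offs at different vertices have disjoint supports.

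For $f\in L^2(\Omega)$, let $w_f\in H^1(\Omega)$ solve $\mathcal Aw_f=f$ with homogeneous boundary conditions. If the exponents of $Z\neq0$ have real parts in $(-1,0)$, the *dual singular solution*

$$\zeta_Z=\tilde Z-w_{\mathcal A\tilde Z} \tag{5}$$

solves the homogeneous problem away from the vertex and belongs to $L^2(\Omega)\setminus H^1(\Omega)$. Let $\mathcal G$ be the span of the $\zeta_Z$ with exponents in $-1/2\le\operatorname{Re}s<0$.

We use four standard facts from the theory of Kondrat'ev and Maz'ya-Plamenevskii [16–19].

**(K1)** Suppose $\tau\in(0,1)$ is not the real part of an exponent. Near each vertex, $u$ is the sum of a constant, power solutions with $0<\operatorname{Re}s<\tau$, and a remainder whose derivatives of order $j\ge0$ are $O(r^{\tau-j})$. The same holds for $w_f$ if $f$ is smooth and vanishes near the vertices.

**(K2)** There is $\nu>3/2$ such that each $w_f$ is the sum of cut-off power solutions with $0<\operatorname{Re}s\le1/2$ and a remainder in $H^\nu(\Omega)$. The coefficients and the norm of the remainder are at most $C\|f\|_{L^2}$. The coefficients vanish if $f\perp\mathcal G$.

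**(K3)** Suppose a loaded vertex has no exponent with $\operatorname{Re}s=-1/2$. If $r^{3/2}f\in L^2$ in its infinite wedge, then $\mathcal Aw=f$, $\mathcal Tw=0$ has a solution with $\sum_{j=0}^2\|r^{j-1/2}\nabla^jw\|_{L^2}\le C\|r^{3/2}f\|_{L^2}$.

**(K4)** If $S,Z\ne0$ are power solutions for simple real exponents $s,-s$, then $\int_{r=\rho}(\mathcal TS\cdot Z-\mathcal TZ\cdot S)$ is a non-zero constant.

### 2.2 Location of the exponents

Bounds of the following type are classical. We include a proof because the constants matter.

**Lemma 1.**

*(a) At a junction, the strip $0<\operatorname{Re}s\le1/2$ contains no exponent if $\omega<\pi$, and exactly two if $\omega\ge\pi$. These have $\operatorname{Re}s>1/4$. They are simple if $\omega=\pi$, and have $\operatorname{Re}s<1/2$ if $\omega>\pi$. If $\omega=3\pi/2$ and $\gamma\ge8/5$, they have $\operatorname{Re}s<3/8$.*

*(b) At any other vertex, an exponent with real part $x\in(0,1)$ can exist only if $\omega>\pi$. It satisfies $x>1/2$, and $x>3/4$ if $\omega$ is close to $\pi$.*

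*Proof.* (a) For $\omega=\pi$, the roots in the strip are $\frac12\pm\frac{i}{2\pi}\log\gamma$. In general, $\Delta>0$ on the imaginary axis, $\Delta(x+iy)\sim\gamma e^{2\omega y}e^{-2i\omega x}$ as $y\to+\infty$, and

$$\operatorname{Im}\Delta(x+iy)=-2\gamma\sin(2\omega x)\sinh(2\omega y)-8xy\sin^2\omega .$$

Suppose that $\Delta(x)>0$ and that this imaginary part has the sign of $-\sin2\omega x\ne0$ for all $y>0$. Along the path $x\to x+i\infty\to i\infty\to0$, the argument of $\Delta$ then increases by $0$ if $2\omega x<\pi$, and by $2\pi$ if $\pi<2\omega x<2\pi$. By conjugation symmetry, the strip $0<\operatorname{Re}s<x$ contains respectively zero or two roots, and its boundary contains none.

The sign condition holds for $x=1/4$, for $x=1/2$ with $\omega\ne\pi$, and for $x=3/8$ with $\omega=3\pi/2$. In these three cases,

$$\Delta(\tfrac14)=(\gamma-1)^2+4\gamma\cos^2\tfrac\omega4-\tfrac14\sin^2\omega,\qquad \Delta(\tfrac12)=(\gamma+\cos\omega)^2,\qquad \Delta(\tfrac38)=\gamma^2-2\gamma\cos\tfrac\pi8+\tfrac7{16}.$$

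The first is positive because $|\sin\omega|\le4\cos(\omega/4)$, the second because $\gamma>1$, and the third for $\gamma\ge8/5$.

(b) By (4), $\sin s\omega=\pm cs\sin\omega$ with $0<c\le1$. Taking real parts gives $|\sin x\omega|\le x|\sin\omega|$. The function $\sin(x\omega)/x$ decreases strictly on $(0,\pi/\omega]$. It exceeds $|\sin\omega|$ at $x=1/2$, at every $x<1$ if $\omega\le\pi$, and at $x=3/4$ if $\omega$ is close to $\pi$. ∎

In particular, $\dim\mathcal G=2J$. Moreover, (K2) and the bound $\operatorname{Re}s>1/4$ give

$$\|\mathcal Tw_f\|_{L^{4/3}(\Gamma_d)}\le C\|f\|_{L^2}\ \text{ for all }f,\qquad \|\mathcal Tw_f\|_{L^{2}(\Gamma_d)}\le C\|f\|_{L^2}\ \text{ for }f\perp\mathcal G. \tag{6}$$

Traces of $H^1$ fields lie in $L^4$. Hence Green's formula yields, for every solution $v$ of $\mathcal Av=0$ that is smooth on $\overline\Omega$,

$$\int_\Omega(v-u)\cdot f=\int_{\Gamma_n}(\mathcal Tv-t_0)\cdot w_f-\int_{\Gamma_d}(v-u_0)\cdot\mathcal Tw_f . \tag{7}$$

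## 3 Holomorphic neural networks with vanishing loss

### 3.1 Characterization of the limits

A singularity at a junction can be smoothed without producing any traction on the adjacent loaded side. Its cost is then paid in displacement, where the loss is weakest. In the next lemma, power solutions are extended to all of $\Omega$ through a branch of the logarithm.

**Lemma 2.** *Let $-1/2\le x\le0$ and $k\ge2$. Let $S$ be a combination of power solutions at a junction with $x\le\operatorname{Re}s<1$ and $\operatorname{Re}s\ne0$, where terms with $\operatorname{Re}s=x$ have no logarithms. For $0<h<1$ there are solutions $S_h\in C^k(\overline\Omega)$ of $\mathcal AS_h=0$ such that, for $1\le q<\infty$,*

$$\|S_h\|_{C^k}\le Ch^{-k-1},\qquad\|S_h-S\|_{L^q(\Gamma_d)}\le Ch^{x+1/q},\qquad\|\mathcal T(S_h-S)\|_{L^2(\Gamma_n)}\le Ch^2 .$$

*As $h\to0$, $S_h\to S$ in $L^2(\Omega)$ and uniformly away from the junction.*

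*Proof.* Place the junction at $0$ and its loaded side on the positive real axis. The potentials of $S$ can be taken to be combinations of the functions $z^s\log^jz$. On the loaded side, $\varphi+z\overline{\varphi'}+\overline\psi$ is constant, hence zero. Thus, on the Riemann surface of the logarithm, we have Muskhelishvili's continuation formula

$$\psi(z)=-\overline{\varphi(\bar z)}-z\varphi'(z). \tag{8}$$

Conversely, every pair of potentials related by (8) is traction-free on that side.

Choose a sector $|\arg z|\le\theta_0$ of this surface that contains $\Omega$ with an angular margin. Let $m=k+1$ and $\beta=\pi/(2\theta_0)$. Take a polynomial $P$ such that $P$ vanishes at $0$, and $1-P$ at $1$, to order at least $m/\beta$. Then $\chi(z)=P\big(z^\beta/(1+z^\beta)\big)$ is holomorphic in the sector, with

$$|\chi|\le C\min(1,|z|^m),\qquad |1-\chi|\le C\min(1,|z|^{-m}).$$

Define $S_h$ by $\varphi_h(z)=\chi(z/h)\varphi(z)$ and (8). Since $|\varphi|\le Cr^x$ for bounded $r$, Cauchy's estimates give

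$$|\nabla^jS_h|\le Cr^{x-j}\min\{1,(r/h)^m\},\qquad|\nabla^j(S_h-S)|\le Cr^{x-j}\min\{1,(h/r)^m\}.$$

These imply the $C^k$ bound and the convergence. On the adjacent loaded side both tractions vanish. On the adjacent clamped side $S=0$, so $|S_h-S|\le Cr^x\min(r/h,h/r)^m$, whose $L^q$ norm is $O(h^{x+1/q})$. On the remaining sides the differences are $O(h^m)$. ∎

**Theorem 1.** *Every field $v$ with entire potentials satisfies*

$$\operatorname{dist}_{L^2(\Omega)}(v,\,u+\mathcal G)\le C\,\mathcal L(v)^{1/2}. \tag{9}$$

*Conversely, every element of the $2J$-dimensional affine space $u+\mathcal G$ is the $L^2(\Omega)$ limit of network fields, of any prescribed depth, whose loss tends to zero. Hence a vanishing loss implies convergence to $u$ if and only if all junction angles are smaller than $\pi$.*

*Proof.* For (9), apply (6) and (7) to all $f\perp\mathcal G$.

Now let $w\in u+\mathcal G$. By (K1) and Lemma 1(b), there is $\tau>1/2$ such that

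$$w=\sum_AS^A+R,\qquad|\nabla^jR|\le Cr^{\tau-j}\quad(j=1,2). \tag{10}$$

Here $A$ runs over the junctions, $r$ is the distance to the nearest vertex, and each $S^A$ satisfies the assumptions of Lemma 2 with $x=-1/2$. Since $\nabla^2R$ is integrable to a power greater than $4/3$, the field $w_h=\sum_AS_h^A+R$ lies in $H^\nu(\Omega)$ for some $\nu\in(3/2,2)$.

As $h\to0$, we have $w_h\to w$ in $L^2(\Omega)$. The boundary residuals of $w_h$ are bounded in $L^2$ and tend to zero almost everywhere, hence weakly. By Mazur's lemma, suitable convex combinations of the $w_h$ tend to $w$ with vanishing loss.

The loss is continuous on $H^\nu(\Omega)$, so it remains to show that polynomial fields are dense among the solutions in this space. We use the usual duality argument [20]. Let $F\in H^{-\nu}(\mathbb R^2)$ be supported in $\overline\Omega$ and annihilate the polynomial fields. By Runge's theorem applied to the potentials, its convolution $U$ with Kelvin's fundamental solution vanishes outside $\overline\Omega$. As $\Omega$ is Lipschitz, $U$ is a limit in $H^{2-\nu}(\mathbb R^2)$ of test fields $U_j$ supported in $\Omega$. Therefore $F=\lim\mathcal AU_j$ annihilates every solution. ∎

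By interior regularity, convergence of solutions in $L^2(\Omega)$ implies locally uniform convergence of displacements and stresses.

### 3.2 Selection of a wrong solution

Theorem 1 leaves open the possibility that spurious limits arise only along artificial sequences. We now show that they can be the limits of the best networks.

#### 3.2.1 Notches and stress intensity factors

Let $\vartheta\pi$ be the smallest exterior angle of $\Omega$. We say that the *gap condition* holds if $\Omega$ is star-shaped with respect to a disc, $J\ge1$, and there are numbers $0<b<p\le1/4$ with the following properties.

- **(G1)** Every junction exponent with $0<\operatorname{Re}s\le1/2$ has $\operatorname{Re}s<1/2-p$.
- **(G2)** Every loaded vertex $B$ has at most one exponent $s_B$ with $0<\operatorname{Re}s_B\le1/2+p$. If it exists, it is therefore real and simple, and we require $s_B\le1/2+b$.
- **(G3)** $b<\vartheta p(1-2b)$.

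The loaded vertices for which $s_B$ exists are called *notches*, and $M$ denotes their number. We assume $t_0=0$ near the notches. For right-angled corners, Section 4 verifies the condition with $\vartheta=1/2$, $p=1/8$ and $b=1/20$.

At a notch $B$, let $S_B,Z_B$ be the power solutions with exponents $s_B,-s_B$. Choose the cut-off $\tilde Z_B$ so that $t_0=0$ on its support, and set

$$K_B(v)=\int_\Omega v\cdot\mathcal A\tilde Z_B,\qquad\mathcal K=(K_B)_B:L^2(\Omega)\to\mathbb R^M .$$

This is the standard extraction formula for stress intensity factors [2]. If $\mathcal Av=0$, Betti's identity gives

$$K_B(v)=\int_{\Gamma_n}\mathcal Tv\cdot\tilde Z_B+\lim_{\rho\to0}\int_{r=\rho}(\mathcal Tv\cdot Z_B-\mathcal TZ_B\cdot v).$$

The resultant $\int_{r=\rho}\mathcal TZ_B$ vanishes, because it is both independent of $\rho$ and homogeneous of degree $-s_B$. By (K1) and (K4), we can thus normalize $Z_B$ so that $K_B(w)$ is the coefficient of $S_B$ in $w$, for every $w\in u+\mathcal G$. For a smooth solution the limit is zero, and so

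$$K_B(v)=\int_{\Gamma_n}\mathcal Tv\cdot\tilde Z_B. \tag{11}$$

#### 3.2.2 Training regimes

We consider three families of fields.

**(a) Shallow networks, $N\to\infty$.** Both potentials have one hidden layer of $N$ neurons with unrestricted weights. The loss is within $1/N$ of its infimum over this class.

**(b) Deep networks, $\Lambda\to\infty$.** Fix $L\ge1$. Let $\mathcal N_L(\Lambda)$ be the class of networks with $L$ hidden layers whose widths, weights and biases are bounded by $e^\Lambda$, and whose hidden pre-activations are bounded by $\Lambda$ on $\overline\Omega$. Thus $\Lambda$ measures the available numerical range. The potentials minimize the loss over this compact class.

**(c) Infinite-width gradient flow, $t\to\infty$.** Let $\Theta(z,w)=\sum_km_k(z\bar w)^k$ be an entire kernel with $m_k\ge c^{k+1}/k!$ for some $c>0$. Its Hilbert space $\mathcal H$ has norm $\|\sum c_kz^k\|^2=\sum|c_k|^2/m_k$. The potentials are $(\varphi_0,\psi_0)+\phi(t)$, where $\varphi_0,\psi_0$ are arbitrary entire functions and $\phi(t)$ is the gradient flow of the loss in $\mathcal H^2$ with $\phi(0)=0$.

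Regime (c) contains the neural tangent kernel dynamics [21] of the networks in [4], at every depth. Indeed, circular Gaussian weights and zero initial biases give the layer covariances $\Sigma_1=c_1z\bar w$ and $\Sigma_{l+1}=c_{l+1}e^{\Sigma_l}$, with $c_l>0$. Since $e^z$ is its own derivative, the tangent kernel is a polynomial in the $\Sigma_l$ with non-negative coefficients. It contains a positive multiple of $\Sigma_{L+1}$, whose Taylor coefficients dominate those of a multiple of $\Sigma_2$.

**Theorem 2.** *Assume that the gap condition holds, that $\mathcal K:\mathcal G\to\mathbb R^M$ is onto, and that $\mathcal K(u)\ne0$. In each of the regimes (a), (b), (c), the loss tends to zero, but*

$$\liminf\|\sigma(v)-\sigma(u)\|_{L^2(U)}>0\quad\text{for every non-empty open set }U\subset\Omega .$$

*If $M=2J$, the fields converge in $L^2(\Omega)$ to the unique $u^\dagger\in u+\mathcal G$ with $\mathcal K(u^\dagger)=0$. This field differs from $u$ and has infinite elastic energy.*

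The proof compares two rates. By (G3), we can fix $a$ such that

$$\frac b{1-2b}<a<\vartheta p. \tag{12}$$

#### 3.2.3 The loss attainable near a wrong solution

Let $g$ be the Green function of $\mathbb C\setminus\overline\Omega$ with pole at infinity. We use classical facts on polygons [22]. Near the boundary,

$$c\operatorname{dist}(z,\Omega)^{1/\vartheta}\le g(z)\le C\operatorname{dist}(z,\Omega)^{1/2}.$$

The Faber polynomials are uniformly bounded on $\overline\Omega$. A holomorphic function bounded by $1$ inside the level curve $g=\rho$ has $k$-th Faber coefficient at most $e^{-k\rho}$. Finally, Markov's inequality $\|P'\|_\infty\le Cn^2\|P\|_\infty$ holds on $\overline\Omega$ in degree $n$. The dilation step below follows the approach of Melenk [23].

**Lemma 3.** *Assume the gap condition, and let $w\in u+\mathcal G$ satisfy $\mathcal K(w)=0$. For every large $n$ there is a field $v$ with $\mathcal L(v)^{1/2}\le Cn^{-a}$ whose potentials are polynomials of degree at most $n$, bounded by $n^C$ on $\overline\Omega$.*

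*Proof.* Since $\mathcal K(w)=0$, (G2) allows us to take $\tau=1/2+p$ in (10) near every vertex of $\overline{\Gamma_n}$. Near clamped vertices we can still take $\tau=1/2$. By (G1), Lemma 2 applies to each $S^A$ with $x=p-1/2$.

Choose $a/p<\vartheta'<\vartheta$, and set $h=n^{-a/p}$ and $\delta=n^{-\vartheta'}$. Put the origin at the centre of the disc from the gap condition, and let $D_\delta f(z)=f(e^{-\delta}z)$. For an integer $k$ to be fixed, define

$$v_*=D_\delta R+\sum_A\big[S_h^A-(I-D_\delta)^kS_h^A\big],$$

where $S^A_h\in C^{k+1}(\overline\Omega)$ comes from Lemma 2. Since $w$ satisfies the boundary conditions, the residuals of $v_*$ have three sources.

First, replacing $S^A$ by $S^A_h$ contributes $O(h^p)=O(n^{-a})$.

Second,

$$\|(I-D_\delta)^kS^A_h\|_{C^1}\le C\delta^k\|S_h^A\|_{C^{k+1}}\le C(\delta/h)^kh^{-2},$$

which is $O(1/n)$ once $k$ is large enough.

Third, let $z\in\partial\Omega$ be at distance $r$ from the vertices. For small $t$, the point $e^{-t}z$ is at distance at least $c(r+t)$ from them. Hence $|D_\delta R-R|\le C\delta^{1/2}$ on $\partial\Omega$, and

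$$\|\nabla(D_\delta R-R)\|_{L^2(\Gamma_n)}\le C\int_0^\delta\|(r+t)^{p-3/2}\|_{L^2(dr)}\,dt\le C\delta^p .$$

Altogether, $\mathcal L(v_*)^{1/2}\le Cn^{-a}$.

The field $v_*$ is a solution in $e^\delta\Omega$ and is bounded there by $n^C$. By interior estimates and (2), it has potentials bounded by $n^C$ in a $c\delta$-neighbourhood of $\overline\Omega$. This neighbourhood contains the region bounded by the level curve $g=c'\delta^{1/\vartheta}$. Truncating the Faber series at degree $n$ changes the potentials in $C^2(\overline\Omega)$ by at most $n^C\exp(-c'n^{1-\vartheta'/\vartheta})$, which is $O(1/n)$. ∎

#### 3.2.4 The loss required near the exact solution

We say that a field has *order at most $N$* if each of its potentials belongs to a translation-invariant space of entire functions of dimension at most $N$. Polynomials of degree $N$ and shallow networks with $N$ neurons give fields of order at most $N+1$, whatever their coefficients.

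**Lemma 4.** *Under the gap condition, every field of order at most $N$ satisfies*

$$|\mathcal K(v)|\le CN^b\,\mathcal L(v)^{1/2-b}\big(\mathcal L(v)^{1/2}+\|v\|_{L^2(\Omega)}\big)^{2b}.$$

*Proof.* Fix a notch $B$, and write $\ell=\mathcal L(v)^{1/2}$ and $E=\ell+\|v\|_{L^2(\Omega)}$. By (11), we may assume $\ell>0$. Choose $r_0$ so that, for $r<r_0$, the domain is a sector and $t_0=0$. There $\|\mathcal Tv\|_{L^2}\le C\ell$. The inequalities of Caccioppoli and Korn give $\|v\|_{H^1(\Omega\cap\{r<r_0/2\})}\le CE$.

We first prove a weighted bound. Let $\eta$ be a cut-off function supported in $r<r_0/2$ and equal to one for $r\le r_0/4$. Set

$$\hat v=\eta\,(v-v(B)),\qquad X=\|r^{-3/2}\hat v\|_{L^2}<\infty .$$

By Lemma 1(b), we can apply (K3) with $f=r^{-3}\hat v$. The resulting field $w$ has trace of $L^2$ norm at most $CX$ on the two sides, by the trace inequality on dyadic annuli. Green's formula gives

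$$X^2=\int\mathcal A\hat v\cdot w+\int_{\text{sides}}\mathcal T\hat v\cdot w\le CX\,(E+|v(B)|),$$

since $\mathcal A\hat v$ is supported in $r_0/4\le r\le r_0/2$ and involves only first derivatives of $v$. There is no contribution from the vertex, because $r^{j-3/2}\nabla^j\hat v\in L^2$ for $j\le2$ and these weights are dual to those in (K3).

Averaging over $r<\rho$ gives $|v(B)|\le C\rho^{1/2}X+C\rho^{-1}E$. With a small fixed $\rho$, we conclude that $X\le CE$.

Now take one side at $B$, with unit direction $e$ and normal $\mathbf n$, and put $F(t)=\sigma(v)(B+te)\mathbf n$. The notch is re-entrant, so small negative values of $t$ give a ray strictly inside the sector. On this ray, interior estimates bound $|F(t)|^2$ by $C|t|^{-4}$ times the integral of $|\hat v|^2$ over the disc of radius $c|t|$ centred at $B+te$. Integrating, we obtain for a fixed small $r_1$

$$\|F\|_{L^2(-r_1,r_1)}\le C(X+\ell)\le CE .$$

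The components of $F$ lie in a translation-invariant space $V$ of analytic functions of $t$, with $\dim V\le6N$. We use the argument of Borwein and Erdélyi [24] for such spaces. Let $(e_i)$ be an orthonormal basis of $V$ in $L^2(0,r_1/2)$. At some point of that interval, $\sum_i|e_i|^2\le2\dim V/r_1$. Translating this point to any $t\in[0,r_1/2]$ gives

$$|F(t)|\le C\sqrt N\,\|F\|_{L^2(-r_1,r_1)}\le C\sqrt N\,E .$$

Finally, $|\tilde Z_B|\le Cr^{-1/2-b}$. Splitting the integral (11) at $r=h\le r_1/2$ yields

$$|K_B(v)|\le C\sqrt N\,E\,h^{1/2-b}+C\ell\,h^{-b}.$$

The choice $h=r_1\ell^2/(2NE^2)$ proves the lemma. ∎

#### 3.2.5 Proof of Theorem 2

Since $\mathcal K$ maps $\mathcal G$ onto $\mathbb R^M$, there is $w\in u+\mathcal G$ with $\mathcal K(w)=0$. Hence Lemma 3 applies. We claim that in each regime, after a modification that tends to zero in $C^1(\overline\Omega)$, the field $v$ has order at most some $N\to\infty$ and

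$$\mathcal L(v)^{1/2}\le N^{-a+o(1)}. \tag{13}$$

In regime (a), this follows directly from Lemma 3, because polynomials of degree $N$ are limits of networks with $N$ neurons.

In regime (b), Lemma 3 and Lemma 6(ii) in Appendix A give $\mathcal L(v)^{1/2}\le C(\Lambda/\log^2\Lambda)^{-aL}$. By Lemma 6(i), $v$ is within $Ce^{-\Lambda}$ of a polynomial field of degree $C\Lambda^L$.

In regime (c), the loss is a convex quadratic function of $\phi$. For every $\phi_*\in\mathcal H^2$, its gradient flow therefore satisfies

$$\mathcal L(\phi(t))\le\mathcal L(\phi_*)+\frac{\|\phi_*\|^2}{2t},\qquad\|\phi(t)\|^2\le t\,\mathcal L(\phi(0)).$$

Let $\phi_*$ be the pair of polynomials from Lemma 3, minus the Taylor polynomials of degree $n$ of $\varphi_0,\psi_0$. Its coefficients are at most $C^n$, so $\|\phi_*\|^2\le C^nn!$. With $n=\lfloor\log t/(2\log\log t)\rfloor$, the first inequality gives $\mathcal L^{1/2}\le Cn^{-a}$. By the second, the Taylor coefficients of $\phi(t)$ are $O(\sqrt{t\,m_k})$. Both $m_k$ and the coefficients of $\varphi_0,\psi_0$ decay faster than any exponential. Truncating the potentials at degree $\lceil\log t\rceil$ thus costs $O(1/t)$ in $C^2(\overline\Omega)$. This proves (13).

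By (12) and (13), $N^b\mathcal L(v)^{1/2-b}\to0$. Lemma 4 then gives

$$|\mathcal K(v)|=o\big(1+\|v\|_{L^2(\Omega)}\big), \tag{14}$$

and this also holds for the unmodified fields.

By (9), $v=u+\zeta_v+o(1)$ in $L^2(\Omega)$, with $\zeta_v\in\mathcal G$. We may assume $U\Subset\Omega$. The map $\zeta\mapsto\|\sigma(\zeta)\|_{L^2(U)}$ is a norm on $\mathcal G$, since a solution without stress in $U$ is a rigid motion by analyticity. If $\sigma(v)\to\sigma(u)$ in $L^2(U)$ along a subsequence, then $\zeta_v\to0$ and $v\to u$ along it. By (14), $\mathcal K(u)=0$, which is a contradiction.

If $M=2J$, then $\mathcal K$ is bijective on $\mathcal G$. Write $v=u^\dagger+\zeta'_v+o(1)$ with $\zeta_v'\in\mathcal G$. By (14),

$$\|\zeta'_v\|_{L^2}\le C|\mathcal K(\zeta'_v)|=o\big(1+\|\zeta'_v\|_{L^2}\big),$$

so $v\to u^\dagger$. Finally, $u^\dagger-u$ is a non-zero element of $\mathcal G$. Hence $u^\dagger\notin H^1(\Omega)$, and its energy is infinite by Korn's inequality. ∎

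**Remark 1.** The mechanism is visible in one identity. Let $\xi_B=\zeta_{Z_B}$ as in (5). By (7) and (11), every network field satisfies

$$K_B(u)=\int_{\Gamma_n}(\mathcal Tv-t_0)\cdot\xi_B-\int_{\Gamma_d}(v-u_0)\cdot\mathcal T\xi_B .$$

The residuals must produce a fixed non-zero number, and they can do so most cheaply where the weight is most singular. For right-angled corners and $\gamma\ge8/5$, the weight is less singular than $r^{-11/20}$ at the notch, and typically more singular than $r^{-5/8}$ at the junction.

**Remark 2.** The limit $u^\dagger$ does not depend on the regime, the depth, the initial potentials or the constants $\alpha_d,\alpha_n$. Agreement between these choices is therefore no evidence of correctness.

### 3.3 Definition of a consistent loss function

Let $\mathcal L_q$ be the loss (3) with the $L^2(\Gamma_d)$ norm replaced by the $L^q(\Gamma_d)$ norm. It requires the same network evaluations and no knowledge of the corners.

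**Theorem 3.** *On every polygon, all network fields satisfy*

$$\|v-u\|_{L^2(\Omega)}\le C\,\mathcal L_4(v)^{1/2},$$

*and $\inf\mathcal L_4=0$ over networks of any prescribed depth. For each $1\le q<4$, there is a polygon on which $\mathcal L_q(v)\to0$ does not imply $v\to u$.*

*Proof.* The estimate follows from (7), Hölder's inequality and the first bound in (6).

For the infimum, decompose $u$ as in (10) and apply Lemma 2 with $x=0$. Then use the density argument in the proof of Theorem 1, noting that $\mathcal L_q$ is continuous on $H^\nu(\Omega)$.

For $\omega=2\pi$, the function $\Delta$ has the roots $\frac14\pm\frac i{4\pi}\log\gamma$. By Hurwitz's theorem, a junction with angle close to $2\pi$ has both exponents of Lemma 1(a) in $\operatorname{Re}s<\min(1/q,1/2)$. Take a polygon with one such junction and with all other junction angles below $\pi$. Lemma 2 then applies to the decomposition of any $w\in u+\mathcal G$ with some $x>-1/q$. Hence $w$ is a limit of network fields with $\mathcal L_q\to0$. ∎

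## 4 Benchmark examples

### 4.1 Clamped plate under shear

In the square plate of [4], both junctions have angle $\pi/2$, so $\mathcal G=\{0\}$. Theorem 1 shows that the loss can be made arbitrarily small, and that the stress error on compact subsets is $O(\mathcal L^{1/2})$. This justifies the interior convergence asserted there, for every architecture and every optimizer that drives (3) to zero.

### 4.2 The non-degeneracy assumptions

The assumption $\mathcal K(u)\ne0$ excludes only a proper linear subspace of the data. Indeed, if $u_0=0$ and $t_0$ vanishes on the support of $\tilde Z_B$, then $K_B(u)=-\int_{\Gamma_n}t_0\cdot\xi_B$. By Holmgren's theorem, the traction-free field $\xi_B$ cannot vanish on a segment of $\Gamma_n$.

The surjectivity of $\mathcal K$ depends on the global geometry, but it can be secured by an arbitrarily small change. A *dent* is a shallow triangle removed from $\Omega$, with its base inside a loaded side.

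**Lemma 5.** *Assume the gap condition and $M\le2J$. After at most $M$ arbitrarily shallow dents, the polygon still satisfies the gap condition, has the same junctions and notches, and $\mathcal K:\mathcal G\to\mathbb R^M$ is onto.*

*Proof.* A sufficiently shallow dent preserves $\vartheta$ and star-shapedness with respect to a disc. By Lemma 1(b), it creates no notch. It suffices to show that one dent can increase the rank of $\mathcal K|_{\mathcal G}$ whenever this rank is smaller than $M$.

Write $\zeta\in\mathcal G$ as $\tilde Z-w_f$, where $\tilde Z$ is a sum of cut-offs at junctions and $f=\mathcal A\tilde Z$. For $\xi=\sum c_B\xi_B$, put $f_*=\sum c_B\mathcal A\tilde Z_B$. The supports of the cut-offs are disjoint, so

$$Q(\zeta,\xi):=\sum_Bc_BK_B(\zeta)=-\int_\Omega w_f\cdot f_* .$$

Remove a triangle $\Pi$ with fixed base and depth $\delta$, away from these supports, and let $\Omega'$ be the new polygon. Keeping $f,f_*$ fixed defines the corresponding form $Q'$. On $\Omega'$, the solutions $w_f,w_{f_*}$ change by fields $d,d_*$ that cancel their tractions on the two new sides. The weak formulations give the exact identity

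$$Q(\zeta,\xi)-Q'(\zeta,\xi)=\int_\Pi\sigma(\zeta):\varepsilon(\xi)+\int_{\Omega'}\sigma(d):\varepsilon(d_*). \tag{15}$$

Here we used that $w_f=-\zeta$ and $w_{f_*}=-\xi$ near $\Pi$.

If the rank is smaller than $M\le2J$, choose $\zeta\ne0$ with $Q(\zeta,\cdot)=0$ and $\xi\ne0$ with $Q(\cdot,\xi)=0$. Take coordinates in which the side lies on $y=0$ and the domain is locally in $y>0$. Both fields extend analytically across this traction-free side. Their Airy functions can be chosen to vanish on it together with their gradients. Neither field is a rigid motion, so these functions vanish to finite orders $j+2$ and $k+2$ in $y$. Thus

$$\sigma_{xx}(\zeta)=y^jA_1(x)+O(y^{j+1}),\qquad\sigma_{xy}(\zeta),\ \sigma_{yy}(\zeta)=O(y^{j+1}),$$

with $A_1\not\equiv0$ analytic. The same holds for $\xi$, with $k$ and $A_2$. Place the base of $\Pi$ on a closed interval where $A_1A_2\ne0$.

The first integral in (15) is then $c\,\delta^{j+k+1}(1+O(\delta))$ with $c\ne0$. The new sides have slope $O(\delta)$, so the tractions of $\zeta$ and $\xi$ on them are $O(\delta^{j+1})$ and $O(\delta^{k+1})$. The Korn and trace constants of $\Omega'$ are uniformly bounded. Hence the second integral is $O(\delta^{j+k+2})$.

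The same estimates give $Q'-Q=O(\delta)$, $Q'(\zeta,\cdot)=O(\delta^{j+1})$ and $Q'(\cdot,\xi)=O(\delta^{k+1})$. Border a maximal invertible block of $Q$ with the row $\zeta$ and the column $\xi$. For $Q'$, the resulting Schur complement is $-c\,\delta^{j+k+1}+O(\delta^{j+k+2})$, which is non-zero for small $\delta>0$. ∎

### 4.3 Staircase with one clamped side

Consider the staircase

$$\Omega=\bigcup_{i=1}^4(0,i)\times(0,5-i),$$

clamped on the side from $(3,1)$ to $(4,1)$. It is star-shaped with respect to a disc in the unit square, and $\vartheta=1/2$. Its junctions have angles $3\pi/2$ and $\pi/2$, so $J=1$. Its re-entrant loaded vertices are $(1,3)$ and $(2,2)$.

Let $\gamma\ge8/5$. This covers plane strain with Poisson ratio at most $0.35$, and includes the value $\gamma=2$ used in [4]. By Lemma 1(a), (G1) holds with $p=1/8$.

At a loaded vertex with $\omega=3\pi/2$, let $s=x+iy$ solve $\sin s\omega=\pm s$ with $1/2<x\le5/8$. Then $\sin x\omega>0>\cos x\omega$. The real part of the equation forces the plus sign, and the imaginary part forces $y=0$. On this interval, $\sin(3\pi x/2)-x$ has negative derivative. It is positive at $1/2$ and negative at $11/20$, since $\sin(7\pi/40)<7\pi/40<11/20$.

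Hence (G2) holds with $b=1/20$, and $M=2=2J$. Condition (G3) reads $1/20<9/160$, which is true. By Lemma 5, both conclusions of Theorem 2 hold for the staircase, possibly after two arbitrarily shallow dents, and for all loads that vanish near the notches and lie outside a proper linear subspace.

### 4.4 Junction of arbitrary re-entrant angle

**Corollary 1.** *For every material and every $\omega\in(\pi,2\pi)$, there are a polygon with exactly two junctions, one of angle $\omega$ and one convex, and smooth data with $u_0=0$, such that the following holds. In each of the regimes (a), (b), (c), the loss tends to zero and the fields converge to a limit $u^\dagger\neq u$ of infinite energy.*

*Proof.* Take a square and make small symmetric V-shaped cuts at the midpoints of three sides, with openings $2\pi-\omega$, $\alpha$ and $\alpha$. Clamp one face of the first cut. The polygon is star-shaped with respect to a small disc at the centre, $J=1$, and $\vartheta=\alpha/\pi$ for small $\alpha$.

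At the two loaded tips, the exponents solve $\sin\big(s(2\pi-\alpha)\big)=\pm s\sin\alpha$. Those with $0<\operatorname{Re}s\le3/4$ have bounded imaginary parts and, by Lemma 1(b), real parts above $1/2$. By Hurwitz's theorem, for small $\alpha$ there is exactly one for each sign. Expanding at $s=1/2$ gives

$$s_1=\tfrac12+\frac{\alpha^3}{32\pi}+O(\alpha^4),\qquad s_2=\tfrac12+\frac\alpha{2\pi}+O(\alpha^2).$$

For small $\alpha$, the gap condition therefore holds with $p=\alpha/10$ and $b=\alpha^3$, where (G1) follows from Lemma 1(a). Moreover $M=2=2J$. Apply Lemma 5, choose a load with $\mathcal K(u)\ne0$ as in Section 4.2, and use Theorem 2. ∎

## 5 Conclusions and outlook

On polygons, the reliability of the mean squared boundary loss is decided by the angles at which clamped and loaded sides meet. Below $\pi$, the loss bounds the interior error. From $\pi$ onwards, it overlooks two fields per junction. Above $\pi$, minimizing it can produce a wrong limit in which the leading notch singularities have disappeared. The proof applies equally to least-squares methods with polynomial potentials, so the defect lies in the loss. An $L^4$ displacement residual removes it.

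The results have some limitations. They concern the exact boundary integrals and not a fixed finite sample. Regime (c) is a statement about the limiting kernel dynamics, and we have not analysed the training of finite networks. The examples are specified only up to arbitrarily shallow dents. The rates in the proof are slow, and we have not measured the effect at practical network sizes.

Two natural questions remain. The first is whether minimizers converge correctly when the largest junction angle equals $\pi$, where the loss gives no guarantee but (G1) fails. The second concerns three dimensions, where junctions are curves and the space of undetected fields may be infinite-dimensional.

## References

[1] M. L. Williams. Stress singularities resulting from various boundary conditions in angular corners of plates in extension. *J. Appl. Mech.* 19, 1952.

[2] I. Babuška and A. Miller. The post-processing approach in the finite element method, Part 2: The calculation of stress intensity factors. *Int. J. Numer. Methods Eng.* 20, 1984.

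[3] M. Raissi, P. Perdikaris and G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.

[4] M. Calafà, E. Hovad, A. P. Engsig-Karup and T. Andriollo. Physics-informed holomorphic neural networks (PIHNNs): Solving linear elasticity problems. arXiv:2407.01088, 2024.

[5] N. I. Muskhelishvili. *Some Basic Problems of the Mathematical Theory of Elasticity*. Noordhoff, 1977.

[6] M. Calafà, T. Andriollo, A. P. Engsig-Karup and C.-H. Jeong. A holomorphic Kolmogorov-Arnold network framework for solving elliptic problems on arbitrary 2D domains. arXiv:2507.22678, 2025.

[7] E. Ballini, A. P. Engsig-Karup and T. Andriollo. A holomorphic neural network framework for 3D boundary value problems governed by harmonic potentials. arXiv:2605.31231, 2026.

[8] K. Shah et al. Enriched holomorphic neural networks for 2D and 3D Laplace problems. arXiv:2610.12541, 2026.

[9] A. V. Nicula et al. Beyond PINNs: Boundary-enriched holomorphic networks for Laplace problems. arXiv:2611.29922, 2026.

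[10] J. Müller and M. Zeinhofer. Notes on exact boundary values in residual minimisation. *Mathematical and Scientific Machine Learning*, 2022.

[11] R. M. Brown. The mixed problem for Laplace's equation in a class of Lipschitz domains. *Comm. Partial Differential Equations* 19, 1994.

[12] R. M. Brown and I. Mitrea. The mixed problem for the Lamé system in a class of Lipschitz domains. *J. Differential Equations* 246, 2009.

[13] Z.-C. Li, R. Mathon and P. Sermer. Boundary methods for solving elliptic problems with singularities and interfaces. *SIAM J. Numer. Anal.* 24, 1987.

[14] M. Costabel and M. Dauge. Weighted regularization of Maxwell equations in polyhedral domains. *Numer. Math.* 93, 2002.

[15] S. A. Nazarov and G. Sweers. A hinged plate equation and iterated Dirichlet Laplace operator on domains with concave corners. *J. Differential Equations* 233, 2007.

[16] P. Grisvard. Singularités en élasticité. *Arch. Rational Mech. Anal.* 107, 1989.

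[17] V. A. Kozlov, V. G. Maz'ya and J. Rossmann. *Spectral Problems Associated with Corner Singularities of Solutions to Elliptic Equations*. AMS, 2001.

[18] V. A. Kondrat'ev. Boundary problems for elliptic equations in domains with conical or angular points. *Trans. Moscow Math. Soc.* 16, 1967.

[19] V. A. Kozlov, V. G. Maz'ya and J. Rossmann. *Elliptic Boundary Value Problems in Domains with Point Singularities*. AMS, 1997.

[20] F. E. Browder. Approximation by solutions of partial differential equations. *Amer. J. Math.* 84, 1962.

[21] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

[22] D. Gaier. *Lectures on Complex Approximation*. Birkhäuser, 1987.

[23] J. M. Melenk. Operator adapted spectral element methods I: Harmonic and generalized harmonic polynomials. *Numer. Math.* 84, 1999.

[24] P. Borwein and T. Erdélyi. Nikolskii-type inequalities for shift invariant function spaces. *Proc. Amer. Math. Soc.* 134, 2006.
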